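\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\cO}{\mathcal{O}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bI}{\mathbb{I}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\nx}{\mathrm{next}}
\newcommand{\dep}{\mathrm{depth}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\lo}{\texttt{low}}
\newcommand{\mi}{\texttt{mid}}
\newcommand{\hi}{\texttt{high}}

\begin{document}

\title{Length of the Solution Path of Sparsely-changing\\ Markov Random Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how often edges enter and leave the $\ell_0$-regularized estimator of a sparsely-changing Markov random field (MRF) as its sparsity parameter varies. Fattahi and G\'omez compute this solution path in $\cO(pT^3)$ time, for $p$ parameters and $T$ time steps. If the supports were nested, the path would consist of at most $p(T+1)$ edge updates. We show that the worst case is $\Theta(pT^{5/3})$, and that a constant fraction of the entries can appear and disappear in any prescribed pattern of length $\Omega(T^{2/3})$. More generally, we determine the worst-case number of updates, up to constant factors, when the data are compatible with a model that changes at most $D_0$ parameters per step. It has three regimes, separated by $p=D_0\sqrt T$ and $p=D_0T$. The largest possible number of models on the path is $\Theta(\min\{(pT)^{2/3},T^2\})$. Finally, we compute the exact path in $\cO(pT^{5/3})$ time, which is optimal among algorithms that list its updates, and in $\cO(pT\log T)$ time when $p\ge D_0T$.
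\end{abstract}

\section{Introduction}

In many financial and biological networks, only a few interactions change from one period to the next. Such systems are modeled by \textit{sparsely-changing Markov random fields}: sequences of graphical models whose parameter vectors $\theta_0,\dots,\theta_T\in\mathbb R^p$ are sparse and have sparse differences. The support of $\theta_t$ determines the edges of the network at time $t$.

\citet{FG21,FG23} estimate these parameters with a nonconvex program, called ProxGL, that penalizes the exact number of nonzeros and the exact number of changes. A coefficient $\gamma$ balances the two counts. Since $\gamma$ is selected by cross-validation, one needs the \textit{solution path}, that is, an optimal solution for every $\gamma$. \citet{FG23} obtain it in $\cO(pT^3)$ time.

\subsection{How Long Is the Solution Path?}

One may expect that increasing the price of a nonzero only removes edges. In that case each edge, at each time, would have a threshold at which it disappears. These thresholds would rank the edges and would describe the whole path in linear space. Since the temporal penalty is nonconvex, however, an edge that has been removed may return. This leads to the question of this paper:
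\begin{center}
\textit{How many times can edges enter and leave the estimate along the solution path?}
\end{center}
We call this number the \textit{length} of the path. It measures how sensitive the estimated network is to tuning, and it bounds from below the work of any method that follows the path edge by edge. To our knowledge, it has not been studied for this estimator.

\subsection{Our contributions}

\begin{itemize}
\item[-] {\bf Length of the path:} We determine the worst-case length, up to absolute constants, for all $p$ and $T$ and every bound $D_0$ on the number of true changes per step (Theorem~\ref{thm_length}). It ranges from $\Theta(pT)$ when $p\ge D_0T$ to $\Theta(pT^{5/3})$ when the changes are unrestricted.

\item[-] {\bf Number of models:} The path has $\Theta(\min\{(pT)^{2/3},T^2\})$ models in the worst case (Theorem~\ref{thm_count}). Thus, ties aside, it visits a vanishing fraction of the possible sparsity levels.

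\item[-] {\bf Arbitrary oscillation:} A constant fraction of the entries can be switched on and off according to any prescribed binary word of length $\Omega(T^{2/3})$ (Theorem~\ref{thm_word}).

\item[-] {\bf Optimal algorithm:} We reduce the complexity of the path from $\cO(pT^3)$ to $\cO(pT^{5/3})$, matching its worst-case length. A refinement adapts to the unknown $D_0$ and runs in $\cO(pT\log T)$ time when $p\ge D_0T$ (Theorem~\ref{thm_alg}).
\end{itemize}

\noindent{\bf Notations.} We write $n=T+1$ for the number of time points and $[a,b)$ for the \textit{window} $\{a,\dots,b-1\}$. The symbol $\bI[\cdot]$ denotes an indicator and $\triangle$ the symmetric difference. The relations $\lesssim$, $\gtrsim$ and $\asymp$ hide positive absolute constants. Running times count comparisons of input numbers and operations on integers with $\cO(\log (pT))$ bits. Throughout, $T\ge2$.

\section{Problem Formulation}

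The input consists of preliminary estimates $y_0,\dots,y_T\in\mathbb R^p$ and radii $\lambda_0,\dots,\lambda_T\ge0$. In \citet{FG23}, $y_t=\widetilde F^*(\widehat\mu_t)$ is an approximate backward mapping of the empirical moments at time $t$. Here these vectors are arbitrary. With the temporal $\ell_0$-regularizer, the estimator is
\begin{equation}\label{prox}\tag{ProxGL}
\boxed{\begin{aligned}
\min_{\{\theta_t\}_{t=0}^T}\quad&\gamma\underbrace{\sum_{t=0}^T\|\theta_t\|_0}_{s(\theta)}+(1-\gamma)\underbrace{\sum_{t=1}^T\|\theta_t-\theta_{t-1}\|_0}_{c(\theta)}\\
\mathrm{s.t.}\quad&\|\theta_t-y_t\|_\infty\le\lambda_t\qquad\forall t=0,\dots,T.
\end{aligned}}
\end{equation}
We call $\theta=\{\theta_t\}_{t=0}^T$ a \textit{trajectory} and write $\supp(\theta)=\{(t,i):\theta_{t;i}\ne0\}$.

\subsection{Measuring the Solution Path}

For $0<\gamma<1$, let $\kappa=(1-\gamma)/\gamma$ be the price of a change relative to that of a nonzero, and define
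\[
F(\kappa)=\min\{s(\theta)+\kappa\,c(\theta):\theta\text{ is feasible}\},\qquad\kappa>0.
\]
This function is concave and piecewise linear. A trajectory that is optimal in the interior of a linear piece is optimal on the whole closed piece. The first and last pieces also supply solutions for $\gamma\in\{0,1\}$. The problem separates over coordinates, so $F=\sum_iF_i$, and the breakpoints of $F$ are the union of those of the concave functions $F_i$.

\begin{definition}[Models and length]
The number of models, $N$, is the number of linear pieces of $F$. A solution path is a list $\theta^1,\dots,\theta^N$ in which $\theta^k$ is optimal on the $k$-th piece. The length of the instance is
\[
\Lambda=\min_{\text{solution paths}}\ \sum_{k=2}^N\big|\supp(\theta^k)\,\triangle\,\supp(\theta^{k-1})\big|.
\]
\end{definition}

Because of the minimum, a lower bound on $\Lambda$ holds however ties are broken.

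\begin{definition}[Compatible instance]
For an integer $1\le D_0\le p$, an instance is $D_0$-compatible if some feasible trajectory satisfies $\|\theta_t-\theta_{t-1}\|_0\le D_0$ for all $t$.
\end{definition}

Every instance is $p$-compatible. An instance is $D_0$-compatible whenever the true MRF is sparsely-changing with parameter $D_0$ and is feasible, as in Definition~1 and condition (A1) of \citet{FG23}. We do not impose their lower bounds on signal strength, under which the support does not depend on $\gamma\in(0,1)$.

\paragraph{Example (an edge that returns).} Let $p=1$, $T=14$, $\lambda_t=2$ and
\[
y=(3,0,0,0,0,4,1,1,1,5,2,2,2,2,6).
\]
This is an instance of Lemma~\ref{lem_encode} below, and the following is a solution path.
\begin{center}
\begin{tabular}{cccc}
\toprule
range of $\kappa$ & optimal trajectory & $s$ & $c$\\
\midrule
$(3,\infty)$ & $(2,2,2,2,2,2,\mathbf{2,2,2},4,4,4,4,4,4)$ & 15 & 1\\
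$(5/2,3)$ & $(2,2,2,2,2,2,\mathbf{0,0,0},4,4,4,4,4,4)$ & 12 & 2\\
$(3/2,5/2)$ & $(2,0,0,0,0,3,\mathbf{3,3,3},3,0,0,0,0,4)$ & 7 & 4\\
$(0,3/2)$ & $(2,0,0,0,0,3,\mathbf{0,0,0},3,0,0,0,0,4)$ & 4 & 6\\
\bottomrule
\end{tabular}
\end{center}
As the estimate becomes sparser, the three entries in bold leave the support, return, and leave again.

\section{Related Work}

\paragraph{Time-varying MRFs with discrete regularization.} \citet{FG21} solve \ref{prox} for one $\gamma$ in $\cO(pT^2)$ time, by a shortest path over the windows on which zero is feasible. \citet{FG23} obtain the path in $\cO(pT^3)$ time by solving a cardinality-constrained problem for every budget in every coordinate. They observe that some of those solutions may be optimal for no $\gamma$. Their method also covers temporal $\ell_q$-regularizers with $q\ge1$, which we do not treat. Later work gives exact algorithms for quadratic objectives with fixed $\ell_0$ penalties on trees and other structured graphs \citep{BFGK24,BFGK26}, with applications to gene networks \citep{R25}. We know of no improvement on the cubic bound for the path of \ref{prox}.

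\paragraph{Complexity of regularization paths.} The lasso path can have exponentially many pieces \citep{MY12}. In contrast, monotone parametric minimum cuts are nested \citep{GGT89}, and one-dimensional total variation denoising never separates coordinates that it has fused \citep{FHHT07}. Exact paths for change point models with an additive loss are computed by \citet{FKLW08} and \citet{HEF17}. For general $\ell_0$-regularized problems, \citet{ECS26} estimate the path through continuous relaxations.

\paragraph{Parametric combinatorial optimization.} We use three known tools. The first is the counting of rational slopes behind the exponent $2/3$ for convex lattice polygons \citep{J26}. \citet{GBN94} applied it to parametric sequence alignment, and \citet{FSS02} gave matching examples there. The second is the method of \citet{ES76} for tracing a concave piecewise linear function. The third is a distance formula for proper interval graphs, in the form of the labeling of \citet{GP08}. These tools do not control how much consecutive solutions differ. The new ingredients are the bounds on short zero segments (Lemmas~\ref{lem_gaps}(iii) and~\ref{lem_special}) and the construction of \S\ref{sec_lower}, in which each vertex of a lattice polygon decides the support on a distant part of the horizon.

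\section{Main Results}

Our bounds are expressed through
\[
\rho=1+\frac{D_0T}{p}.
\]
In a $D_0$-compatible instance, some feasible trajectory changes at most $\rho-1$ times per coordinate on average.

\begin{theorem}[Length of the path]\label{thm_length}
For all $p$, $T$ and $D_0$, the largest length of a $D_0$-compatible instance satisfies
\[
\max\Lambda\ \asymp\ pT\min\{\rho,(\rho T)^{1/3}\}\ \asymp\
\begin{cases}
pT&\text{if }p\ge D_0T,\\
D_0T^2&\text{if }D_0\sqrt T\le p\le D_0T,\\
p^{2/3}D_0^{1/3}T^{5/3}&\text{if }p\le D_0\sqrt T.
\end{cases}
\]
In particular, the maximum over all instances is $\Theta(pT^{5/3})$.
\end{theorem}

\begin{theorem}[Number of models]\label{thm_count}
For all $p$ and $T$, the largest number of models satisfies $\max N\asymp\min\{(pT)^{2/3},T^2\}$.
\end{theorem}

For $p=1$, the two theorems say that the path can have order $T^{2/3}$ models with consecutive supports differing, on average, in a constant fraction of all entries. The next theorem shows that the pattern of these differences can be prescribed.

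\begin{theorem}[Arbitrary oscillation]\label{thm_word}
There is an absolute constant $c_0>0$ such that the following holds for all sufficiently large $T$. For every $K\le c_0T^{2/3}$ and every $\cM\subseteq\{1,\dots,K\}$, there are an instance with $p=1$, a set $Z$ of at least $T/50$ times, and $K$ consecutive pieces of $F$ with this property: in the interior of the $k$-th of these pieces, every optimal trajectory is nonzero throughout $Z$ if $k\in\cM$, and zero throughout $Z$ otherwise.
\end{theorem}

Hence the support error relative to a fixed network can have $\Omega(T^{2/3})$ local minima along the path. All our lower bounds use a radius $\lambda_t$ that is constant in time.

To state the algorithmic result, we represent a path by its sorted breakpoints and, for each coordinate $i$ and each piece of $F_i$, an optimal trajectory stored as a list of constant segments.

\begin{theorem}[Efficient algorithm]\label{thm_alg}
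Problem \ref{prox} can be solved for one $\gamma$ in $\cO(pT)$ time, and a solution path can be computed in $\cO(pT^{5/3})$ time. For a $D_0$-compatible instance, a solution path can also be computed in $\cO(pT\rho^{2/3}\log T)$ time, without knowledge of $D_0$. In both cases, the entries that enter or leave the support can be listed in constant additional time each.
\end{theorem}

By Theorem~\ref{thm_length}, no algorithm that lists these entries improves on $pT^{5/3}$ in the worst case. Moreover, the path we compute obeys the upper bound of Theorem~\ref{thm_length}, and $\rho^{2/3}\lesssim\min\{\rho,(\rho T)^{1/3}\}$. The second algorithm is therefore optimal in the same sense, up to a factor $\log T$, for every $p$, $T$ and $D_0$.

We prove Theorem~\ref{thm_alg} in \S\ref{sec_alg} and all lower bounds in \S\ref{sec_lower}. The rest of this section proves the upper bounds.

Consider one coordinate, and let $[\ell_t,u_t]=[y_t-\lambda_t,y_t+\lambda_t]$ be its \textit{box} at time $t$. A time is \textit{forced} if its box excludes zero. A \textit{gap} is a maximal window without forced times. Let $\theta^\circ$ be a feasible trajectory with the fewest changes, and let $J=c(\theta^\circ)$. If $J_i$ denotes this number for coordinate $i$ of a $D_0$-compatible instance, then
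\begin{equation}\label{eq_avg}
\frac1p\sum_{i=1}^p(J_i+1)\le\rho.
\end{equation}
The first lemma shows that an optimal trajectory thresholds the gaps by their length, with $\cO(J+1)$ exceptions. Part (i) underlies the shortest path formulation of \citet{FG21}.

\begin{lemma}\label{lem_gaps}
Let $p=1$, and let $\theta$ be optimal at $\kappa>0$.
\begin{itemize}
\item[(i)] On each gap, $\theta$ is either identically zero or nowhere zero.
\item[(ii)] It vanishes on every gap longer than $2\kappa$.
\item[(iii)] It vanishes on at most $2J+2$ gaps shorter than $2\kappa$.
\item[(iv)] If it vanishes on exactly $z$ gaps, then $2z-2\le c(\theta)\le2z+J$.
\end{itemize}
\end{lemma}
\begin{proof}
If $\theta$ has a zero in a gap, it changes between that zero and each forced neighbor of the gap. Setting the whole gap to zero therefore does not increase $c$, and it decreases $s$ unless the gap was already zero. This proves (i). Setting any gap to zero adds at most two changes, which proves (ii).

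Let $g_1,\dots,g_z$ be the gaps on which $\theta$ vanishes, in temporal order. For $1<j<z$, let $I_j$ be the window strictly between $g_{j-1}$ and $g_{j+1}$. Suppose that $\theta^\circ$ is constant on $I_j$, and replace $\theta$ by $\theta^\circ$ there. This removes the two changes at the ends of $g_j$. It creates no change, since $\theta$ already changes at both ends of $I_j$, and it adds at most $|g_j|$ nonzeros. By optimality, $|g_j|\ge2\kappa$. Since $I_j$ and $I_{j'}$ are disjoint for $|j-j'|\ge2$, each change of $\theta^\circ$ lies inside at most two of these windows. Allowing also for $g_1$ and $g_z$ gives (iii).

Each end of a zero gap is a change, unless it is an end of the horizon, so $c(\theta)\ge2z-2$. Finally, set $\theta^\circ$ to zero on $g_1,\dots,g_z$. The result is feasible, with at most $s(\theta)$ nonzeros and at most $2z+J$ changes. Optimality of $\theta$ gives (iv).
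\end{proof}

\begin{lemma}\label{lem_lattice}
Let $\beta_k/\alpha_k$ be distinct ratios of positive integers that lie in an interval of length $X\ge1/2$, and suppose that $\sum_k\alpha_k\le A$. Then there are at most $4X^{1/3}A^{2/3}$ of them.
\end{lemma}
\begin{proof}
For any $Q>0$, at most $\sum_{1\le\alpha\le Q}(\alpha X+1)\le3XQ^2$ of the ratios have $\alpha_k\le Q$, and at most $A/Q$ have $\alpha_k>Q$. Take $Q=(A/X)^{1/3}$.
\end{proof}

\begin{lemma}\label{lem_break}
The breakpoints $\kappa_k$ of $F$ have the following properties.
\begin{itemize}
\item[(i)] Each is at least $1/2$ and is a ratio of two integers in $\{1,\dots,n\}$. Moreover, $\sum_k\kappa_k\le pn$.
\item[(ii)] For $X\ge1/2$, at most $4(p^2n^2/X)^{1/3}$ of them lie in $[X,2X)$.
\item[(iii)] If $p=1$, then for each integer $j\ge1$, only $\cO((J+1)^{2/3})$ of them lie in $[j/2,(j+1)/2)$.
\end{itemize}
\end{lemma}
\begin{proof}
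When $\kappa$ decreases through $\kappa_k$, the optimal value of $c$ increases by a positive integer $\alpha_k$, and that of $s$ decreases by the positive integer $\beta_k=\kappa_k\alpha_k$. Hence $\sum_k\kappa_k\le\sum_k\beta_k\le pn$. The same identity for a single $F_i$ expresses $\kappa_k$ as a ratio of integers that are at most $n$. For $\kappa<1/2$, all gaps are zero by Lemma~\ref{lem_gaps}(ii), so $s$ is constant. This proves (i).

The breakpoints in $[X,2X)$ satisfy $\sum\alpha_k\le pn/X$, so (ii) follows from Lemma~\ref{lem_lattice}.

For (iii), let $z_0$ be the number of gaps longer than $j$. For $j<2\kappa<j+1$, Lemma~\ref{lem_gaps} gives $z_0\le z\le z_0+2J+2$, and therefore $2z_0-2\le c(\theta)\le2z_0+5J+4$. The breakpoints in this open interval thus satisfy $\sum\alpha_k\le5J+6$, and Lemma~\ref{lem_lattice} applies with $X=1/2$.
\end{proof}

\noindent{\bf Proof of the upper bounds in Theorems~\ref{thm_length} and~\ref{thm_count}.}

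\paragraph{\it\underline{Number of models.}} Lemma~\ref{lem_break}(i) gives $N\le n^2+1$. Summing Lemma~\ref{lem_break}(ii) over $X=\frac12,1,2,4,\dots$ gives $N\lesssim(pn)^{2/3}$.

\paragraph{\it\underline{Length.}} Choose any optimal trajectory for each piece of each $F_i$, and fix one coordinate. The two trajectories that meet at a breakpoint $\kappa_k$ are both optimal there. By Lemma~\ref{lem_gaps}, their supports differ only on gaps of length exactly $2\kappa_k$ and on at most $4J+4$ shorter gaps. A gap has length $2\kappa_k$ for at most one $k$. The coordinate therefore contributes at most
\[
n+\sum_k\min\{n,\,8(J+1)\kappa_k\}.
\]
By Lemma~\ref{lem_break}(i), this is $\cO(n(J+1))$. By Lemma~\ref{lem_break}(ii), it is also at most
\[
n+\sum_{X=1/2,1,2,\dots}4\left(\frac{n^2}{X}\right)^{1/3}\min\{n,\,16(J+1)X\}\ \lesssim\ n\big((J+1)n\big)^{1/3},
\]
because the terms decay geometrically on both sides of $X\asymp n/(J+1)$. The function $x\mapsto\min\{x,(xn)^{1/3}\}$ is increasing and concave. Summing over coordinates and using \eqref{eq_avg} gives $\Lambda\lesssim pT\min\{\rho,(\rho T)^{1/3}\}$. \hfill$\square$

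\section{Efficient Algorithm}\label{sec_alg}

We again work with one coordinate. In \S\ref{sec_fixed} we evaluate $F(\kappa)$ in linear time. In \S\ref{sec_skip} we show that, after preprocessing, most short gaps need not be examined. In \S\ref{sec_param} we assemble the path from these evaluations.

\subsection{Fixed parameter solution}\label{sec_fixed}

A window is \textit{flat} if its boxes have a common point. For $a<n$, let $\nx(a)$ be the largest $b\le n$ such that $[a,b)$ is flat. This map is nondecreasing and satisfies $\nx(a)>a$. It is computed in $\cO(n)$ time by maintaining $\max\ell_t$ and $\min u_t$ over a sliding window with monotone queues. Subwindows of flat windows are flat, so the greedy partition at $0,\nx(0),\nx(\nx(0)),\dots$ yields $\theta^\circ$ and $J$.

Consider partitions of $[0,n)$ into flat windows, where a window that is a gap may be labeled zero. Charge $\kappa$ for each window, and subtract the length of each window labeled zero. A partition of cost $V$ gives a feasible trajectory with objective at most $V+n-\kappa$. Conversely, by Lemma~\ref{lem_gaps}(i), the maximal constant segments of an optimal trajectory form a partition of cost $F(\kappa)-n+\kappa$. Therefore $F(\kappa)=V(n)+n-\kappa$, where $V(0)=0$ and
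\begin{equation}\label{eq_dp}
V(b)=\kappa+\min\Big\{\min_{a:\ a<b\le\nx(a)}V(a),\ \ \min_{a:\ [a,b)\text{ is a gap}}\big(V(a)-(b-a)\big)\Big\}.
\end{equation}
The first inner minimum ranges over an interval whose endpoints are nondecreasing in $b$, and the second has at most one term. A monotone queue thus gives $F(\kappa)$ and an optimal trajectory in $\cO(n)$ time.

\subsection{Skipping the short gaps}\label{sec_skip}

In each maximal constant segment of $\theta^\circ$, mark one time that minimizes $u_t$ and one that maximizes $\ell_t$. Call a gap $[a,b)$ \textit{special} if it contains a marked time, or $a=0$, or $b=n$, or $\theta^\circ$ is not constant on $\{a-1,\dots,b\}$. There are at most $3J+4$ special gaps, and they do not depend on $\kappa$.

\begin{lemma}\label{lem_special}
If a trajectory that is optimal at $\kappa$ vanishes on a gap shorter than $\kappa$, then this gap is special.
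\end{lemma}
\begin{proof}
Suppose that $\theta$ is optimal and vanishes on a gap $[a,b)$ that is not special, with $b-a<\kappa$. Then $\{a-1,\dots,b\}$ lies in a maximal constant segment $P$ of $\theta^\circ$. The value of $\theta^\circ$ on $P$ is nonzero, since $a-1$ is forced. By symmetry, assume that it is positive, so that $\ell_{a-1},\ell_b>0$. The marked minimizer $t^*$ of $u_t$ on $P$ lies outside the gap. Reversing time if necessary, assume that $t^*<a$.

Let $[x,a)$ be the maximal constant segment of $\theta$ preceding the gap, and let $v>0$ be its value. We claim that $[x,b)$ is flat. If $x\in P$, this holds because $[x,b)\subseteq P$. Otherwise $t^*\in[x,a)$, and for every $t\in[a,b)$ we have $\ell_t\le0<v\le u_{t^*}\le u_t$, which proves the claim.

Now replace $\theta$ by a feasible constant on $[x,b)$. This removes the change at $a$, creates no change, and adds fewer than $\kappa$ nonzeros, contradicting optimality.
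\end{proof}

To move directly between the remaining gaps, we need the least number $\delta(x,y)$ of flat windows that partition $[x,y)$. Form a tree on $\{0,\dots,n\}$, rooted at $n$, in which the parent of $x$ is $\nx(x)$. Let $\pi$ be its preorder numbering, with children visited in increasing order.

\begin{lemma}[cf.\ \citealp{GP08}]\label{lem_dist}
For $0\le x\le y\le n$,
\[
\delta(x,y)=\dep(x)-\dep(y)+\bI[\pi(x)<\pi(y)].
\]
\end{lemma}
\begin{proof}
By the greedy argument, $\delta(x,y)$ is the number of applications of $\nx$ needed to reach or pass $y$ from $x$. Since $\nx$ is nondecreasing, the depth is nonincreasing, and $\pi$ is increasing among nodes of equal depth. Let $x'$ be the ancestor of $x$ at the depth of $y$, possibly $x$ itself. All earlier iterates are deeper than $y$, hence smaller than $y$. If $x'\ge y$, the iteration stops at $x'$, and $\pi(x)\ge\pi(x')\ge\pi(y)$. If $x'<y$, it stops at the parent of $x'$. In this case the subtree of $x'$ is visited before $y$, so $\pi(x)<\pi(y)$.
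\end{proof}

\begin{proposition}\label{prop_oracle}
Let $\Gamma(\kappa)$ be the number of gaps of length at least $\kappa$. After $\cO(n\log n)$ preprocessing, $F(\kappa)$ and an optimal trajectory can be found in $\cO((\Gamma(\kappa)+J+1)\log n)$ time for any $\kappa$.
\end{proposition}
\begin{proof}
In advance, compute the tree and the special gaps, sort the gaps by length, and build a range-maximum structure for $\ell$. Given $\kappa$, list in temporal order the gaps $[a_1,b_1),\dots,[a_f,b_f)$ that are special or have length at least $\kappa$. Here $f\le\Gamma(\kappa)+3J+4$. By Lemma~\ref{lem_special}, only these gaps can be labeled zero. Thus, with $b_0=U_0=0$,
\[
U_j=\kappa-(b_j-a_j)+\min_{0\le i<j}\{U_i+\kappa\,\delta(b_i,a_j)\},\qquad V(n)=\min_{0\le i\le f}\{U_i+\kappa\,\delta(b_i,n)\}.
\]
Store the values $U_i+\kappa\,\dep(b_i)$ in a balanced search tree keyed by $\pi(b_i)$. By Lemma~\ref{lem_dist}, each minimum reduces to two range-minimum queries. By Lemma~\ref{lem_gaps}(iv), the optimal partition has at most $2f+J+1$ windows. They are recovered by following $\nx$ between the selected gaps, and each unlabeled window receives the value $\max\ell_t$.
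\end{proof}

\subsection{Parametric scheme}\label{sec_param}

\noindent{\bf Proof of Theorem~\ref{thm_alg}.} The claim for one $\gamma$ was shown in \S\ref{sec_fixed}. For the path, we apply the scheme of \citet{ES76} to each coordinate. In either evaluation procedure, break ties in favor of fewer windows by comparing pairs lexicographically. The line $s(\theta)+\kappa c(\theta)$ of the returned trajectory then coincides with $F$ on a whole piece.

Start with evaluations at $1/4$ and $n+1$, which return the first and last pieces by Lemma~\ref{lem_break}(i). Given two distinct pieces, evaluate $F$ where their lines cross. If $F$ equals their common value, the pieces are adjacent and the crossing is a breakpoint. Otherwise the evaluation returns a new piece between them, and we recurse on both sides.

Each breakpoint is confirmed once. Each new piece is discovered once, by an evaluation at or to the right of its left endpoint. Hence, if an evaluation costs at most $\tau(\kappa)$ with $\tau$ nonincreasing, the total cost is at most
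\[
2\tau(1/4)+2\sum_k\tau(\kappa_k).
\]
There are $\cO(n^{2/3})$ breakpoints, so \eqref{eq_dp} gives $\cO(n^{5/3})$ per coordinate. For Proposition~\ref{prop_oracle}, Lemma~\ref{lem_break}(iii) yields
\[
\sum_k\Gamma(\kappa_k)\ \lesssim\ (J+1)^{2/3}\sum_{j\ge1}\Gamma(j/2)\ \le\ 2n(J+1)^{2/3},
\]
because a gap $g$ is counted $2|g|$ times in the sum over $j$. Also $n^{2/3}(J+1)\le n(J+1)^{2/3}$, since $J+1\le n$. One coordinate therefore costs $\cO(n(J+1)^{2/3}\log n)$. By concavity and \eqref{eq_avg}, all coordinates together cost $\cO(pT\rho^{2/3}\log T)$.

Distinct breakpoints have distinct integer keys $\lfloor n^2\kappa\rfloor\le n^3$, so radix sort merges the $p$ lists in $\cO(pT)$ time. Finally, scanning the segment lists of consecutive trajectories gives the entries that enter or leave. \hfill$\square$

\section{Lower Bounds}\label{sec_lower}

In \S\ref{sec_encode} we embed a selection problem on a line into \ref{prox}. In \S\ref{sec_lanes} we build an instance of that problem whose solution oscillates, and in \S\ref{sec_choose} we choose its parameters.

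\subsection{Encoding a selection problem}\label{sec_encode}

Take \textit{items} $1,\dots,M$ with positive integer lengths $w_1,\dots,w_M$, and a nondecreasing map $\nu:\{0,\dots,M\}\to\{1,\dots,M+1\}$ with $\nu(x)>x$. A set $H$ of items is \textit{admissible} if $x'\le\nu(x)$ for all consecutive elements $x<x'$ of $H\cup\{0,M+1\}$. Define
\[
\cost(x)=\min\{\kappa,\,2\kappa-w_x\},\qquad\cost(H)=\sum_{x\in H}\cost(x).
\]
The associated instance has $p=1$, and its times are arranged as $P_0,G_1,P_1,\dots,G_M,P_M$, where
\begin{itemize}
\item[-] $P_x$ is a single time with box $[x+1,\ x+M+2]$;
\item[-] $G_x$ consists of $w_x$ times with box $[\nu(x-1)-M-1,\ \nu(x-1)]$.
\end{itemize}
All boxes have width $M+1$, and the gaps are exactly the windows $G_x$. We also allow \textit{padding}, which means repeating $P_0$ and $P_M$ any number of times.

\begin{lemma}\label{lem_encode}
For this instance, $F(\kappa)=n+\min\{\cost(H):H\text{ is admissible}\}$. Suppose that $\kappa\ne w_x$ for all $x$. Then for every optimal trajectory there is an admissible set $H$ of minimum cost such that the zero set of the trajectory is the union of the gaps $G_x$ with $x\in H$ and $w_x>\kappa$.
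\end{lemma}
\begin{proof}
Given a feasible $\theta$, let $H$ consist of the items $x$ for which $\theta$ is not constant on $G_x$ together with its two neighboring times. Let $x<x'$ be consecutive in $H\cup\{0,M+1\}$. If $x'=x+1$, then $x'\le\nu(x)$ by assumption. Otherwise $\theta$ is constant from $P_x$ to $P_{x'-1}$. Its value is at least $x'$ at $P_{x'-1}$ and at most $\nu(x)$ on $G_{x+1}$. Thus $H$ is admissible.

The objective minus $n$ equals $\kappa c(\theta)$ minus the number of zeros. Assign to item $x$ the zeros in $G_x$ and the changes within $G_x$ or at its ends. An item outside $H$ contributes $0$. An item in $H$ contributes at least $\kappa$ if its gap has no zero. Otherwise it contributes at least $2\kappa-w_x$, with equality only if the whole gap is zero. Hence the objective is at least $n+\cost(H)$.

Conversely, let $H$ be admissible. For consecutive $x<x'$ as above, assign the value $x'$ to $P_x,G_{x+1},\dots,P_{x'-1},G_{x'}$, where $G_{M+1}$ is empty. This is feasible because $x'\le\nu(x)$ and $\nu$ is nondecreasing. Then set $G_x$ to zero for each $x\in H$ with $w_x>\kappa$. The objective is $n+\cost(H)$. Consequently, all the inequalities above are tight for an optimal trajectory, which gives the last claim.
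\end{proof}

\subsection{An instance with three lanes}\label{sec_lanes}

\begin{proposition}\label{prop_lanes}
Let $L\ge3$ and $m\ge2$ be integers, and let
\[
5L-1=\sigma_0>\sigma_1>\dots>\sigma_K>\sigma_{K+1}=4L+1
\]
be rationals such that the denominators of $\sigma_1,\dots,\sigma_K$ sum to at most $m/2$. Let $\cM\subseteq\{1,\dots,K\}$. There are an instance as in \S\ref{sec_encode} with at most $50Lm$ times, and a set $Z$ of at least $2Lm$ times, for which the following hold, also after padding.
\begin{itemize}
\item[(i)] The breakpoints of $F$ in $(\sigma_{K+1},\sigma_0)$ are exactly $\sigma_1,\dots,\sigma_K$.
\item[(ii)] For $0\le k\le K$ and $\sigma_{k+1}<\kappa<\sigma_k$, every optimal trajectory is nonzero throughout $Z$ if $k\in\cM$, and zero throughout $Z$ otherwise.
\item[(iii)] Some feasible trajectory has all its changes at least $L$ steps apart.
\end{itemize}
\end{proposition}

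The items will form three parallel lanes. The middle lane encodes a concave polygon with slopes $\sigma_k$, and it is the best lane until the slope falls below $\kappa$. At that vertex the optimal set moves to an outer lane and stays there. We arrange that it moves up at the vertices in $\cM$ and down at the others.

\begin{proof}
\textit{\underline{Construction.}} Let $r_k$ be the sum of the denominators of $\sigma_1,\dots,\sigma_k$ for $0\le k\le K$, and set $r_{K+1}=m$. Let $C:[0,m]\to\mathbb R$ be the continuous function with $C(0)=0$ and slope $\sigma_k$ on $[r_{k-1},r_k]$, for $1\le k\le K+1$. Each $C(r_k)$ is an integer. For integers $0\le r\le m$, let $e_r$ be the fractional part of $C(r)$, except that $e_{r_k}=1$ for $k\in\cM$. In particular, $e_0=e_m=0$. Then
\[
d_r=C(r)-C(r-1)+e_{r-1}-e_r,\qquad 1\le r\le m,
\]
is an integer in $[4L,5L]$.

There are $M=3(2m+1)$ items. \textit{Layer} $j$ consists of the items $3j-2$, $3j-1$, $3j$, which belong to the lanes $\lo<\mi<\hi$, respectively. Their lengths are as follows.
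\begin{center}
\begin{tabular}{lccc}
\toprule
layer & \lo & \mi & \hi\\
\midrule
$2r-1\quad(1\le r\le m)$ & $6L$ & $5L$ & $6L$\\
$2r\quad(1\le r\le m)$ & $1$ & $L+d_r$ & $1$\\
$2m+1$ & $5L-1$ & $5L-1$ & $6L$\\
\bottomrule
\end{tabular}
\end{center}
The layers $2r_k+1$ with $k\in\cM$ are called \textit{gates}. Set $\nu(0)=2$. For $x\ge1$, set $\nu(x)=\min\{x+3,M+1\}$, except that $\nu(x)=x+4$ for the middle item of a gate. This map is nondecreasing. It prevents an admissible set from skipping a layer. Between consecutive layers, it allows the set to keep its lane or move down, and also to move from \mi\ to \hi\ when leaving a gate.

The instance has at most $19L(2m+1)+1\le50Lm$ times. Let $Z$ be the union of the gaps of the low items in the layers $2r+1$ with $r_K<r\le m$. Then $|Z|\ge(m/2)(5L-1)\ge2Lm$. The set of all middle items is admissible. The trajectory built from it in Lemma~\ref{lem_encode}, before any gap is set to zero, changes only at the right ends of the middle gaps. This proves (iii).

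\medskip
\noindent\textit{\underline{Rewriting the cost.}} Fix $k$ and $\kappa\in(\sigma_{k+1},\sigma_k)$, and put $R=L+1$. An item of length $1$ costs $\kappa$. Every other item has length $w\in(\kappa,6L]$ and costs $2\kappa-w$. Since $\kappa>4L+1$, every item costs more than $R$.

For $0\le j\le2m$, define
\[
h_j(\lo)=0,\qquad h_j(\mi)=e_{\lfloor j/2\rfloor}+L\,\bI[j\text{ is odd}],\qquad h_j(\hi)=R,
\]
and let $h_{2m+1}\equiv0$. Each $h_j$ is nondecreasing in the lane, and $h_j(\mi)=h_j(\hi)$ when $j$ is a gate. Put $g_{2r}=C(r)-C(r-1)-\kappa$, and $g_j=0$ for odd $j$. Writing $(j,\phi)$ for the item of layer $j$ in lane $\phi$, we have
\begin{equation}\label{eq_saving}
\cost(j,\lo)-\cost(j,\phi)=g_j\,\bI[\phi=\mi]+h_{j-1}(\phi)-h_j(\phi).
\end{equation}
Indeed, for $\phi=\mi$ both sides equal $-L$, $L+d_r-\kappa$ and $0$ in the three rows of the table. For $\phi=\hi$ they equal $0$, $0$ and $R$.

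Let $H$ be admissible, let $\phi_j$ be the highest lane that it uses in layer $j$, and set $\phi_0=\mi$. Call the items of $H$ other than the $(j,\phi_j)$ \textit{extra}, and let $E$ be their total cost. Put $B(\kappa)=\sum_j\cost(j,\lo)$. Summing \eqref{eq_saving} and using $h_0(\mi)=0$ and $h_{2m+1}\equiv0$, we obtain
\begin{equation}\label{eq_score}
B(\kappa)-\cost(H)=\sum_{j:\ \phi_j=\mi,\ j\ge1}g_j\ +\ \sum_{j=1}^{2m+1}\big[h_{j-1}(\phi_j)-h_{j-1}(\phi_{j-1})\big]\ -\ E.
\end{equation}

\medskip
\noindent\textit{\underline{The optimal cost.}} We have $g_{2r}>0$ for $r\le r_k$ and $g_{2r}<0$ for $r>r_k$. So the first sum in \eqref{eq_score} is at most $C(r_k)-\kappa r_k$.

A bracket in the second sum is nonpositive if $\phi_j\le\phi_{j-1}$, and it is zero for a move from \mi\ to \hi\ out of a gate. For any other ascent it is at most $R$. Such an ascent requires an extra item in layer $j$, which costs more than $R$. Therefore
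\[
B(\kappa)-\cost(H)\le C(r_k)-\kappa r_k,
\]
and equality holds exactly when
\begin{itemize}
\item[(a)] there is no extra item, so that every ascent goes from \mi\ to \hi\ out of a gate;
\item[(b)] $\phi_{2r}=\mi$ if and only if $r\le r_k$;
\item[(c)] every bracket in \eqref{eq_score} is zero.
\end{itemize}
These conditions can be met. If $k\notin\cM$, follow \mi\ through layer $2r_k$ and \lo\ afterwards, noting that $h_{2r_k}(\mi)=0$. If $k\in\cM$, follow \mi\ through the gate $2r_k+1$ and \hi\ afterwards. By Lemma~\ref{lem_encode},
\[
F(\kappa)=n+B(\kappa)-C(r_k)+\kappa r_k.
\]
The function $B$ is affine on $(\sigma_{K+1},\sigma_0)$ and the $r_k$ are distinct, which proves (i).

\medskip
\noindent\textit{\underline{The optimal support.}} Let $H$ be any admissible set of minimum cost, so that (a)--(c) hold. By (a), once $H$ enters the low lane it stays there.

Suppose that $k\notin\cM$. Neither $2r_k$ nor $2r_k+1$ is a gate, so $\phi_{2r_k+2}\le\phi_{2r_k}=\mi$. By (b), $\phi_{2r_k+2}=\lo$. Hence $H$ contains all the items that define $Z$, and these are longer than $\kappa$.

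Suppose that $k\in\cM$. We claim that $H$ has no low item. Otherwise, let $j$ be the first layer with $\phi_j=\lo$. By (b), $j>2r_k$. By (c), $h_{j-1}(\phi_{j-1})=0$, so $\phi_{j-1}=\mi$ and $j-1$ is even. Then (b) forces $j-1=2r_k$. But $h_{2r_k}(\mi)=e_{r_k}=1$, a contradiction.

In both cases, (ii) follows from Lemma~\ref{lem_encode}.
\end{proof}

\subsection{Choosing the slopes}\label{sec_choose}

We use the classical estimate $\sum_{\alpha=2}^Q\varphi(\alpha)\asymp Q^2$ for $Q\ge2$, where $\varphi$ is Euler's function. It shows that $(4L+1,5L-1)$ contains $\gtrsim LQ^2$ rationals with denominator at most $Q$. For every $K$, this interval therefore contains $K$ rationals whose denominators sum to $\cO(K+K^{3/2}L^{-1/2})$. Hence there is an absolute constant $c_1>0$ such that slopes for Proposition~\ref{prop_lanes} exist whenever
\begin{equation}\label{eq_K}
K\le c_1\min\{m,(Lm^2)^{1/3}\}.
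\end{equation}

\noindent{\bf Proof of Theorem~\ref{thm_word}.} Take $L=3$ and $m=\lfloor T/150\rfloor$. For large $T$ we have $2Lm\ge T/50$, and \eqref{eq_K} holds if $c_0$ is small enough. Apply Proposition~\ref{prop_lanes} and pad to $T+1$ times. \hfill$\square$

\medskip
\noindent{\bf Proof of the lower bound in Theorem~\ref{thm_length}.} Set $L=\lceil p/D_0\rceil+2$ and $m=\lfloor T/(51L)\rfloor$, so that $m+1\asymp\rho$.

If $m$ is below a sufficiently large absolute constant, it suffices to show $\Lambda\gtrsim pT$. In every coordinate, use the box $[1,3]$ at times $0$ and $T$, and the box $[0,2]$ in between. A constant trajectory is feasible. The $T-1$ inner entries are nonzero for large $\kappa$ and zero for small $\kappa$, so $\Lambda\ge p(T-1)$.

Otherwise $Lm\asymp T$, and the largest $K$ allowed by \eqref{eq_K} satisfies $K\asymp\min\{\rho,(\rho T)^{1/3}\}$. Apply Proposition~\ref{prop_lanes} with $\cM$ the set of odd indices. Give coordinate $i$ a copy of this instance, delayed by $(i\bmod L)$ steps through padding on the left, and padded on the right to $T+1$ times. The copy fits because $50Lm+L\le T$.

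Use the trajectory from (iii) in every coordinate. At any step, all coordinates that change have the same residue modulo $L$, so there are at most $\lceil p/L\rceil\le D_0$ of them. The instance is thus $D_0$-compatible. By (ii), every entry in every copy of $Z$ enters or leaves the support at least $K$ times along any solution path. Therefore
\[
\Lambda\ \ge\ p\,|Z|\,K\ \gtrsim\ pT\min\{\rho,(\rho T)^{1/3}\}.\tag*{$\square$}
\]

\noindent{\bf Proof of the lower bound in Theorem~\ref{thm_count}.} For bounded $T$, the claim follows from $N\ge1$. Otherwise take $L=3$, $m=\lfloor T/150\rfloor$ and
\[
Q=\big\lfloor\min\{m/4,\,(pm/4)^{1/3}\}\big\rfloor\ge2.
\]
The interval $(13,14)$ contains $\asymp Q^2$ rationals with denominator at most $Q$, and their denominators sum to at most $Q^3\le pm/4$. Split them greedily into groups with denominator sum at most $m/2$. Each group except the last has sum greater than $m/4$, so there are at most $p$ groups. Apply Proposition~\ref{prop_lanes} to one group per coordinate, allowing empty groups, and pad to $T+1$ times. By (i), all these rationals are breakpoints. Hence $N\gtrsim Q^2\asymp\min\{T^2,(pT)^{2/3}\}$. \hfill$\square$

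\begin{remark}
These examples are stable under perturbation. Their boxes have integer endpoints, so increasing the radius by $1/4$ and moving each $y_t$ by less than $1/4$ preserves the gaps and the flat windows. By \S\ref{sec_fixed}, the optimal supports depend on nothing else. Also, when $D_0=p$, the set $Z$ consists of $\Theta(T)$ separate gaps of bounded length. The bound $\Omega(pT^{5/3})$ therefore persists if an algorithm may report a whole window of updates at unit cost.
\end{remark}

\section{Conclusion}

We determined how often edges can enter and leave the $\ell_0$-regularized estimate of a sparsely-changing MRF. In the worst case there are $\Theta(pT^{5/3})$ such updates, and the whole path can be computed in that time. When $p\ge D_0T$, the average entry is updated only a bounded number of times, and the path costs at most a logarithmic factor more than reading the input.

Two questions remain open. First, our lower bound on running time concerns algorithms that list the updates. It does not exclude finding the breakpoints alone, or an implicit description of the path, in near-linear time on every instance. Second, we kept the radii fixed. \citet{FG23} propose varying $\gamma$ and $\lambda$ together, and we do not know the worst-case number of models in that two-parameter family.

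\begin{thebibliography}{99}

\bibitem[Bhathena et~al.(2024)]{BFGK24}
A.~Bhathena, S.~Fattahi, A.~G\'omez, and S.~K\"u\c{c}\"ukyavuz. A parametric approach for solving convex quadratic optimization with indicators over trees. arXiv:2404.08178, 2024.

\bibitem[Bhathena et~al.(2026)]{BFGK26}
A.~Bhathena, S.~Fattahi, A.~G\'omez, and S.~K\"u\c{c}\"ukyavuz. Solving convex quadratic optimization with indicators over structured graphs. arXiv:2603.02103, 2026.

\bibitem[Eisner and Severance(1976)]{ES76}
M.~J. Eisner and D.~G. Severance. Mathematical techniques for efficient record segmentation in large shared databases. \emph{Journal of the ACM}, 23(4), 1976.

\bibitem[Essafri et~al.(2026)]{ECS26}
M.~Essafri, L.~Calatroni, and E.~Soubies. Relax and follow: L0-path computation with L0-Bregman relaxations. arXiv:2606.02176, 2026.

\bibitem[Fattahi and G\'omez(2021)]{FG21}
S.~Fattahi and A.~G\'omez. Scalable inference of sparsely-changing Markov random fields with strong statistical guarantees. arXiv:2102.03585, 2021.

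\bibitem[Fattahi and G\'omez(2023)]{FG23}
S.~Fattahi and A.~G\'omez. Solution path of time-varying Markov random fields with discrete regularization. arXiv:2307.13750, 2023.

\bibitem[Fern\'andez-Baca et~al.(2002)]{FSS02}
D.~Fern\'andez-Baca, T.~Sepp\"al\"ainen, and G.~Slutzki. Bounds for parametric sequence comparison. \emph{Discrete Applied Mathematics}, 118(3), 2002.

\bibitem[Friedman et~al.(2007)]{FHHT07}
J.~Friedman, T.~Hastie, H.~H\"ofling, and R.~Tibshirani. Pathwise coordinate optimization. \emph{Annals of Applied Statistics}, 1(2), 2007.

\bibitem[Friedrich et~al.(2008)]{FKLW08}
F.~Friedrich, A.~Kempe, V.~Liebscher, and G.~Winkler. Complexity penalized M-estimation: Fast computation. \emph{Journal of Computational and Graphical Statistics}, 17(1), 2008.

\bibitem[Gallo et~al.(1989)]{GGT89}
G.~Gallo, M.~D. Grigoriadis, and R.~E. Tarjan. A fast parametric maximum flow algorithm and applications. \emph{SIAM Journal on Computing}, 18(1), 1989.

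\bibitem[Gavoille and Paul(2008)]{GP08}
C.~Gavoille and C.~Paul. Optimal distance labeling for interval graphs and related graph families. \emph{SIAM Journal on Discrete Mathematics}, 22(3), 2008.

\bibitem[Gusfield et~al.(1994)]{GBN94}
D.~Gusfield, K.~Balasubramanian, and D.~Naor. Parametric optimization of sequence alignment. \emph{Algorithmica}, 12, 1994.

\bibitem[Haynes et~al.(2017)]{HEF17}
K.~Haynes, I.~A. Eckley, and P.~Fearnhead. Computationally efficient changepoint detection for a range of penalties. \emph{Journal of Computational and Graphical Statistics}, 26(1), 2017.

\bibitem[Jarn\'ik(1926)]{J26}
V.~Jarn\'ik. \"Uber die Gitterpunkte auf konvexen Kurven. \emph{Mathematische Zeitschrift}, 24, 1926.

\bibitem[Mairal and Yu(2012)]{MY12}
J.~Mairal and B.~Yu. Complexity analysis of the lasso regularization path. In \emph{International Conference on Machine Learning}, 2012.

\bibitem[Ravikumar et~al.(2025)]{R25}
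V.~Ravikumar, A.~Bhathena, W.~N. Al-Holou, S.~Fattahi, and A.~Rao. Efficient inference of dynamic gene regulatory networks using discrete penalty. arXiv:2507.23106, 2025.

\end{thebibliography}

\end{document}
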